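# Near-Optimal Linear Quadratic Tracking with Linearly Many Links for Leader-Follower Networks with Small Separators: A Signaling Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear quadratic tracking for one autonomous leader and $N$ identical followers, where the cost penalizes the inputs and the disagreement along the edges of a graph. The optimal control law in general links every pair of followers. We ask how many links a static diffusive law needs to come within a factor $1+\epsilon$ of the optimal cost for every initial state. The links, including those to the leader, may be placed freely and have individual gains.

We prove that $DN$ links suffice for every stabilizable and detectable agent, provided that the pinning weights are bounded and the graph is connected, has bounded degree and has small separators. This covers lattices, trees, planar graphs and graphs of polynomial growth. The constant $D$ is very large, but it depends neither on $N$ nor on the smallest eigenvalue of the pinned Laplacian.

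The result cannot be obtained by approximating the optimal gain: for a string of integrators, a small fixed relative error in the gain already requires order $N\log N$ links. In our law, small groups of followers instead relay long-range information through their own motion.

## 1. Introduction

A basic question in the control of multi-agent systems is how much performance is lost when the agents use few communication links. For a linear quadratic (LQ) cost defined by a sparse graph, the optimal feedback is in general dense, even for single integrators (Cao and Ren, 2010). Distributed designs are therefore suboptimal.

Riccati-based suboptimal laws for identical agents were given by Borrelli and Keviczky (2008), by Jiao et al. (2020) for leaderless networks, and by Jiao et al. (2019) for leader-follower networks. The last paper is our starting point. It first asks for a static diffusive law that minimizes the cost for all initial states. Since this problem is nonconvex, it then settles for an upper bound on the cost over a ball of initial states. For the laws used there, the worst ratio to the centralized optimum can grow like $\sqrt N$ (see Section 5).

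A second line of work truncates the optimal gain, using its spatial decay (Bamieh et al., 2002; Motee and Sun, 2017; see also Zhou and Matias, 2026). For discrete-time networks on graphs of subexponential growth, Shin et al. (2023) obtain near-optimality with a truncation radius independent of $N$, assuming stabilizability and detectability uniformly in $N$. This assumption fails in the standard tracking problems, where the agents are integrators or oscillators and few followers are pinned (compare Jovanović and Bamieh, 2005).

A third line of work treats the communication graph as a design variable. Sparsity-promoting methods (Lin et al., 2013; Wu and Li, 2026) give no a priori bound on the number of links. Siami and Motee (2017) obtain such bounds by spectral sparsification, for first-order consensus networks and aggregate performance measures. Exact sparse factorizations of the optimal gain are known for transportation networks (Adlercreutz and Pates, 2026).

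We keep the model and the cost of Jiao et al. (2019), and we keep the feedback static, linear and diffusive. We allow the designer to choose the links, including those to the leader, and a gain for each link. Our main result, Theorem 10, states that a bounded average number of links per follower gives a cost within $1+\epsilon$ of the centralized optimum for all initial states at once. It holds for every stabilizable and detectable agent, on connected bounded-degree graphs with small separators and bounded pinning weights. To our knowledge, no such size-independent bound was known without uniform detectability.

The proof rests on a gap between the $H_\infty$ norm and the Hankel norm (compare Glover, 1984). A bank of closed-loop modes with widely separated time scales passes a weak, slowly modulated input coherently, while its responses to initial states are almost orthogonal. Such a bank is an accurate and cheap communication channel. We use a tree of these channels to distribute the long-range part of the optimal input.

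Several ingredients come from earlier work. Signaling through the plant goes back to Witsenhausen (1968). The tree resembles the downward pass of the fast multipole method (Greengard and Rokhlin, 1987). Sparsifying powers of a random walk matrix is an idea found in Cheng et al. (2015).

Section 2 collects preliminaries and Section 3 states the problem. Section 4 constructs the law. Section 5 proves lower bounds for a string of integrators, and Section 6 concludes.

### Notation

We write $|\cdot|$ for the Euclidean norm, the induced matrix norm and the cardinality of a set. The norms of $L^2[0,\infty)$ and $L^2[0,T]$ are $\|\cdot\|$ and $\|\cdot\|_T$. The unitary Fourier transform of a signal $y$, extended by zero to negative times, is $\hat y$. A star denotes the conjugate transpose, and $\mathbf 1_{\mathcal U}$ is the indicator vector of a set $\mathcal U$.

On stacked vectors, a matrix $X$ indexed by followers acts as $X\otimes I$, and a matrix $Y$ of a single agent acts as $I\otimes Y$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the agent data $A,B,Q,R$ and on the graph parameters $d,\alpha,\beta$ defined below.

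## 2. Preliminaries

### 2.1 Graph Theory

Let $\mathcal G$ be a connected simple undirected graph on $\mathcal V=\{1,\dots,N\}$, with Laplacian $L$. Let $G=\operatorname{diag}(g_1,\dots,g_N)$ be a nonzero matrix of pinning weights $g_i\ge0$. The pinned Laplacian $\Gamma=L+G$ is positive definite, with eigenvalues $\lambda_1\le\dots\le\lambda_N$.

**Definition 1.** Let $d\ge1$ and $\alpha,\beta>0$. The graph is *$(d,\alpha,\beta)$-separable* if its degrees are at most $d$ and the following holds for every $\mathcal U\subset\mathcal V$ and $s\ge1$. The set $\mathcal U$ has a partition into pieces of at most $s$ nodes such that at most $\beta s^{-\alpha}|\mathcal U|$ edges join different pieces.

Each of the following classes of bounded-degree graphs is separable with parameters independent of $N$:

- subgraphs of a lattice of fixed dimension, by cutting along a randomly shifted grid of boxes;
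- graphs with a fixed polynomial bound on the size of balls, by repeatedly removing a ball with small boundary;
- trees, planar graphs and graphs excluding a fixed minor, by recursive use of separators (Lipton and Tarjan, 1980; Alon et al., 1990).

**Lemma 2.** *Let $s\ge 1$ be an integer. A connected graph with degrees at most $d$ and at least $s$ nodes can be partitioned into connected sets with sizes between $s$ and $(d+1)s$. Moreover, for a connected set $\mathcal X$, a node $o\in\mathcal X$ and a real vector $x$,*
$$\sum_{i\in\mathcal X}(x_i-x_o)^2\le|\mathcal X|^2\sum_{\text{edges }\{i,j\}\subset\mathcal X}(x_i-x_j)^2. \tag{1}$$

**Proof.** In a rooted spanning tree, repeatedly cut off a minimal full subtree with at least $s$ nodes. Each has at most $ds$ nodes. Attach the remaining nodes, fewer than $s$, to the last subtree. Inequality (1) follows from Cauchy–Schwarz along paths to $o$. ∎

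We also use the following extension of the sparsification theorem of Batson et al. (2012).

**Theorem 3** (de Carli Silva et al., 2016). *Let $Z=\sum_\varphi Z_\varphi$ be a finite sum of positive semidefinite $p\times p$ matrices, and let $0<\sigma<1$. There are weights $y_\varphi\ge0$, of which $O(p/\sigma^2)$ are nonzero, such that $Z\le\sum_\varphi y_\varphi Z_\varphi\le(1+\sigma)Z$.*

### 2.2 Quadratic Performance of a Single Agent

In this subsection $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $Q\ge0$, with $(A,B)$ stabilizable and $(Q,A)$ observable. A *trajectory* is a square integrable, possibly complex, solution $(x,u)$ of $\dot x=Ax+Bu$. Its state tends to zero. For $\lambda>0$ put
$$J_\lambda=J_\lambda(x,u)=\lambda\|Q^{1/2}x\|^2+\|u\|^2.$$
Let $P(\lambda)>0$ be the stabilizing solution of
$$A^\top P+PA-PBB^\top P+\lambda Q=0, \tag{2}$$
and let $F(\lambda)=B^\top P(\lambda)$ and $A_\lambda=A-BF(\lambda)$. Completing the square gives
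$$J_\lambda=x(0)^*P(\lambda)x(0)+\|u+F(\lambda)x\|^2. \tag{3}$$
Observability gives $|x(t)|^2\le C\int_t^{t+1}(x^*Qx+|u|^2)$. Since $\lambda J_1\le J_\lambda\le J_1$ for $\lambda\le1$, it follows that
$$\lambda\|x\|^2\le CJ_\lambda,\qquad c\lambda I\le P(\lambda)\le CI\qquad(0<\lambda\le1). \tag{4}$$

Let $\Omega$ be the set of real $\omega$ for which $\mathrm i\omega$ is an eigenvalue of $A$. Let $E_\omega$ be the corresponding spectral projections, and let $E_c=\sum_\omega E_\omega$. The spectral projections for the open left and right half-planes are $E_s$ and $E_u$. We measure the content of a signal away from the frequencies $\Omega$ by the seminorm
$$[y]=\Big(\int_{\mathbb R}\rho(\nu)^2|\hat y(\nu)|^2\,d\nu\Big)^{1/2},\qquad\rho(\nu)=\min\{1,\operatorname{dist}(\nu,\Omega)\}.$$
Note that $[y]\le\|y\|$.

**Lemma 4.** *Let $(x,u)$ be a stack of any number of trajectories, and let $f$ be any matrix acting on the stacked state. Then*
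$$[fE_cx]\le C|f|^{1/(2n)}\big(\|fE_cx\|+\|u\|\big).$$

**Proof.** We may assume $0<|f|\le1$. Put $T=|f|^{-1/n}$ and $\Theta=\|fE_cx\|+\|u\|$. For $0\le s\le T$ we have $|e^{As}E_c|\le CT^{n-1}$. Since $|f|^2T^{2n}=1$, variation of constants gives
$$\int_0^T|fe^{As}E_cx(t)|^2ds\le C\int_t^{t+T}\big(|fE_cx|^2+|u|^2\big).$$
The function on the left is
$$fe^{As}E_cx(t)=\sum_{\omega\in\Omega}\sum_{l<n}e^{\mathrm i\omega s}\frac{s^l}{l!}\,f(A-\mathrm i\omega I)^lE_\omega x(t).$$

Consider the Gram matrix of the functions $T^{-1/2}(s/T)^le^{\mathrm i\omega s}$ on $[0,T]$. It is positive definite and continuous in $T$. As $T\to\infty$ it tends to a block diagonal matrix of Hilbert matrices. Hence it is bounded below uniformly in $T\ge1$.

Integrating over $t$ and writing $y_\omega=fE_\omega x$, we obtain
$$\|y_\omega\|+T\|f(A-\mathrm i\omega I)E_\omega x\|\le C\Theta.$$
Thus $z_\omega=\dot y_\omega-\mathrm i\omega y_\omega=f(A-\mathrm i\omega I)E_\omega x+fE_\omega Bu$ satisfies $\|z_\omega\|\le C\Theta/T$. It follows that $|y_\omega(0)|^2\le2\|y_\omega\|\|z_\omega\|\le C\Theta^2/T$.

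Finally, $\mathrm i(\nu-\omega)\hat y_\omega=\hat z_\omega+y_\omega(0)/\sqrt{2\pi}$. This gives $[y_\omega]\le\|z_\omega\|+|y_\omega(0)|\le C\Theta T^{-1/2}$, and we sum over $\omega$. ∎

## 3. Problem Formulation

As in Jiao et al. (2019), the leader and the followers obey
$$\dot x_r=Ax_r,\qquad\dot x_i=Ax_i+Bu_i,\quad i=1,\dots,N.$$
Let $e$ be the stack of the errors $e_i=x_i-x_r$. For $Q\ge0$ and $R>0$ the cost is
$$J=\int_0^\infty e^\top(\Gamma\otimes Q)e+u^\top(I\otimes R)u\,dt.$$
Its minimum over all inputs, for the initial error $e_0$, is denoted by $J^*(e_0)$.

**Assumption 1.** The pair $(A,B)$ is stabilizable and the pair $(Q,A)$ is detectable.

**Assumption 2.** The graph $\mathcal G$ is connected and $(d,\alpha,\beta)$-separable. The weights satisfy $0\le g_i\le d$ and are not all zero.

We consider static diffusive laws
$$u_i=\sum_{j\ne i}K_{ij}(x_i-x_j)+K_{ir}(x_i-x_r). \tag{5}$$
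A *link* is a nonzero gain $K_{ij}$ or $K_{ir}$. Links need not be edges of $\mathcal G$, and $K_{ir}$ may be nonzero when $g_i=0$. Every linear feedback $u=\mathbf Ke$ has the form (5). Its number of links is at most $N$ plus the number of nonzero off-diagonal blocks of $\mathbf K$.

We call (5) *$\epsilon$-suboptimal* if, for every $e_0$, it achieves tracking consensus, meaning $e(t)\to0$, and its cost satisfies $J\le(1+\epsilon)J^*(e_0)$.

**Problem 1.** Given $\epsilon>0$, find an $\epsilon$-suboptimal law with at most $DN$ links, where $D$ does not depend on $N$, on the particular graph or on the pinning weights.

If $A$ is not Hurwitz, every follower needs a link. The order $N$ is then the best possible.

In Section 4 we use three normalizations.

1. A change of input coordinates gives $R=I$.
2. The unobservable subspace of $(Q,A)$ is stable and does not affect the cost. We pass to the quotient and assume that $(Q,A)$ is observable. If the quotient is trivial, $u=0$ is optimal.
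3. We replace $(\Gamma,Q)$ by $(\Gamma/(3d),3dQ)$. Then $\Gamma\le I$, every edge has weight $1/(3d)$, and $g_i\le1/3$.

Let $\chi_1,\dots,\chi_N$ be orthonormal eigenvectors of $\Gamma$. A trajectory $(e,u)$ of the network has modal components $(\chi_l^\top e,\chi_l^\top u)$, and $J$ is the sum of their costs $J_{\lambda_l}$. Put $\mathbf F=\sum_l\chi_l\chi_l^\top\otimes F(\lambda_l)$. By (3) and (4), every trajectory satisfies
$$J=J^*(e_0)+\|u+\mathbf Fe\|^2,\qquad\|\Gamma^{1/2}e\|\le C\sqrt J. \tag{6}$$
We must therefore make $\|u+\mathbf Fe\|$ small relative to $\sqrt J$ in closed loop.

## 4. Near-Optimal Control Design with Linearly Many Links

We first split the optimal gain into a local part and a long-range part. We then construct channels that can carry the long-range part, locate them in the network, and assemble the law.

### 4.1 Expansion of the Optimal Gain

**Lemma 5.** *The stabilizing solution $P(z)$ of (2) extends analytically to $z\in\mathbb C\setminus(-\infty,0]$. For $|\arg z|\le2\pi/3$, every trajectory satisfies*
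$$\|F(z)x\|\le C\sqrt{J_{|z|}}. \tag{7}$$
*For all $\lambda,\mu>0$, it also satisfies*
$$\|(F(\lambda)-F(\mu))x\|\le C\frac{|\lambda-\mu|}{\sqrt{\lambda\mu}}\sqrt{J_\lambda}. \tag{8}$$

**Proof.** *Extension.* Consider the Hamiltonian system
$$\dot x=Ax+Bu,\qquad\dot p=-zQx-A^\top p,\qquad u=-B^\top p.$$
For any solution $(x',u')$ of the agent dynamics,
$$\tfrac{d}{dt}\,x'^*p=-u'^*u-z\,x'^*Qx. \tag{9}$$

Take $(x',u')=(x,u)$. Suppose that $(x,p)$ is either a purely oscillatory eigensolution or a decaying solution with $x(0)=0$. Since $z\notin(-\infty,0]$, identity (9) forces $u=0$ and $Qx=0$. Observability then gives $x=0$, and stabilizability gives $p=0$.

So the Hamiltonian matrix has no imaginary eigenvalue, and by continuity its stable subspace has dimension $n$. This subspace is the graph of an analytic matrix $P(z)$ that solves (2) with $A_z$ Hurwitz. By analytic continuation, $P(z)^\top=P(z)$.

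*Proof of (7).* Let $\lambda=|z|$ and $P=P(\lambda)$. Let $(x,u)$ be generated by $u=-F(z)x$, and let $(x',u')$ minimize $J_\lambda$ from the same initial state. Integrating (9) for both trajectories gives
$$\tfrac12J_\lambda(x,u)\le\big|\|u\|^2+z\|Q^{1/2}x\|^2\big|=|x(0)^*p(0)|\le\sqrt{J_\lambda(x,u)J_\lambda(x',u')}.$$
Hence the Hermitian cost matrix $X$ of this feedback satisfies $P\le X\le4P$. With $V=F(z)-B^\top X$, its Lyapunov equation reads
$$A^\top X+XA-XBB^\top X+\lambda Q+V^*V=0. \tag{10}$$

Now let $(x,u)$ be an arbitrary trajectory. Integrating $\frac d{dt}x^*Xx$ gives
$$\|Vx\|^2=\|u+B^\top Xx\|^2+x(0)^*Xx(0)-J_\lambda\le\|u+B^\top Xx\|^2+3J_\lambda.$$
It therefore suffices to bound $\|B^\top Xx\|$.

For $0\le\zeta\le1/2$ put $Y=P^{-1}-\zeta X^{-1}>0$ and $y=Y^{-1}x$. Equations (2) and (10) give
$$AY+YA^\top\ge(1-\zeta)BB^\top-\lambda P^{-1}QP^{-1}+\zeta\lambda X^{-1}QX^{-1}.$$
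Use $P^{-1}y=x+\zeta X^{-1}y$ and the inequality $|a+\zeta b|^2\le|a|^2/(1-\zeta)+\zeta|b|^2$. This yields
$$\tfrac d{dt}\,x^*Y^{-1}x\ge\tfrac12|B^\top y|^2+2\operatorname{Re}(u^*B^\top y)-2\lambda x^*Qx.$$
The left side has a nonpositive integral, so $\|B^\top Y^{-1}x\|\le4\sqrt{J_\lambda}$.

The matrix $\det(XP^{-1}-\zeta I)\,Y^{-1}=\operatorname{adj}(XP^{-1}-\zeta I)X$ is a polynomial in $\zeta$ of degree $n-1$, with leading coefficient $\pm X$. The determinant lies in $(0,4^n]$. Interpolation at $n$ fixed points of $[0,1/2]$ thus gives $\|B^\top Xx\|\le C\sqrt{J_\lambda}$.

*Proof of (8).* If $\lambda/2\le\mu\le2\lambda$, apply Cauchy's estimate for the derivative to (7). Otherwise, bound the two terms separately by (7), using $J_\mu\le\max\{1,\mu/\lambda\}J_\lambda$. ∎

Write $F(1-w)=\sum_{k\ge0}F_kw^k$ for $|w|<1$. Define
$$W=I-\Gamma,\qquad L_k=I-W^k,\qquad\mathbf T_\kappa=\sum_{k\ge\kappa}L_k\otimes F_k.$$
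The matrix $W$ is symmetric, has nonnegative entries and has row sums at most one. So every $L_k$ is a weighted pinned Laplacian. Also $0\le L_k\le I$ and $L_k\le k\Gamma$.

The next lemma shows that $\sum_k|F_k|<\infty$. Consequently
$$\mathbf F+\mathbf T_\kappa=\sum_{k<\kappa}W^k\otimes F_k+I\otimes\sum_{k\ge\kappa}F_k. \tag{11}$$
This gain only couples followers at distance less than $\kappa$. The long-range part of the optimal input is therefore $\mathbf T_\kappa e$. It need not be small, but it is concentrated near the frequencies $\Omega$.

**Lemma 6.** *There is $a>0$, depending only on the normalized agent data, such that $|F_k|\le Ck^{-1-a}$ for $k\ge1$. For all $k,\kappa\ge1$, every trajectory of the network satisfies*
$$\|(L_k^{1/2}\otimes F_k)e\|\le\frac Ck\sqrt J,\qquad\|\mathbf T_\kappa e\|\le C\sqrt J,\qquad[\mathbf T_\kappa e]\le C\kappa^{-a}\sqrt J. \tag{12}$$

**Proof.** *Size of $F(z)$.* In a slit disc around zero, the eigenvalues of the Hamiltonian matrix $H(z)$ are convergent power series in a root of $z$. The stable subspace is the range of $\prod(H(z)-\sigma I)$, where $\sigma$ runs over the unstable eigenvalues with multiplicity. Hence $P(z)$ is meromorphic in that root. By (4) it has no pole at zero, so $|P(z)-P(0)|\le C|z|^{a_0}$ near zero for some $0<a_0\le1/4$.

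Next, restrict the identity $A_z^\top P(z)+P(z)A=-zQ$ to the stable subspace of $A$. For small $z$, the resulting Sylvester operator is bounded and its eigenvalues have real part at most $-c$. Its inverse is therefore bounded, and $|P(z)E_s|\le C|z|$.

Applying (7) to $n$ fixed trajectories with independent initial states gives $|F(z)|\le C(1+|z|^{1/2})$. Altogether, for $|\arg z|\le2\pi/3$,
$$|F(z)-F(0)|\le C(|z|^{a_0}+|z|^{1/2}),\qquad|F(z)E_s|\le C|z|^{3/4}.$$

*Coefficients.* We argue as in Flajolet and Odlyzko (1990). For $k\ge1$, deform Cauchy's integral for $F_k$, whose kernel is $(1-z)^{-k-1}$, to the rays $\arg z=\pm2\pi/3$. Subtracting $F(0)$ from $F(z)$ does not change the integral. On the rays,
$$|1-z|^{k+1}\ge(1+|z|/2)^{k+1}\ge(1+k|z|/4)^2.$$
A bound $|z|^b$ with $0\le b<1$ thus contributes $O(k^{-1-b})$. Using also (7) and $J_{|z|}\le(1+k|z|)J_{1/k}$, we get
$$|F_k|\le Ck^{-1-a_0},\qquad|F_kE_s|\le Ck^{-7/4},\qquad\|F_kx\|\le Ck^{-1}\sqrt{J_{1/k}}. \tag{13}$$
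Since $\min\{1,k\lambda\}J_{1/k}\le J_\lambda$, the first bound in (12) follows mode by mode.

*Second bound.* For $0<\lambda\le1$ put
$$H_\kappa(\lambda)=\sum_{k<\kappa}\big(1-(1-\lambda)^k\big)F_k,\qquad R_\kappa(\lambda)=\sum_{k\ge\kappa}(1-\lambda)^kF_k.$$
If $\kappa\lambda\le1$, then $J_{1/k}\le J_\lambda/(k\lambda)$ for $1\le k<\kappa$, and (13) gives
$$\|H_\kappa(\lambda)x\|\le C\sum_{1\le k<\kappa}(\lambda/k)^{1/2}\sqrt{J_\lambda}\le C\sqrt{J_\lambda}.$$
If $\kappa\lambda\ge1$, then (13) gives
$$\|R_\kappa(\lambda)x\|\le C\sum_{k\ge\kappa}k^{-1}(1-\lambda)^k\sqrt{J_\lambda}\le C\sqrt{J_\lambda}.$$

Now use the identity $\sum_{k<\kappa}F_k=H_\kappa(\lambda)+F(\lambda)-R_\kappa(\lambda)$. At $\lambda=1/\kappa$ it gives $\|\sum_{k<\kappa}F_kx\|\le C\sqrt{J_{1/\kappa}}$. Using it again for $\lambda\ge1/\kappa$, we find that $\|H_\kappa(\lambda)x\|\le C\sqrt{J_\lambda}$ for all $\kappa$ and $\lambda$. On the mode $\lambda$, the operator $\mathbf T_\kappa$ acts as $\lim_{\kappa'\to\infty}(H_{\kappa'}(\lambda)-H_\kappa(\lambda))$. This proves the second bound.

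*Third bound.* Solving the unstable part backward in time gives $\|E_ue\|\le C\|u\|$. Hence $\|\mathbf T_\kappa E_ue\|\le C\kappa^{-a_0}\sqrt J$. By (6), (13) and $L_k^2\le k\Gamma$,
$$\|\mathbf T_\kappa E_se\|\le C\sum_{k\ge\kappa}k^{-5/4}\sqrt J\le C\kappa^{-1/4}\sqrt J.$$
Therefore $\|\mathbf T_\kappa E_ce\|\le C\sqrt J$. Lemma 4 with $f=\mathbf T_\kappa$ completes the proof, with $a=a_0/(2n)$. ∎

### 4.2 Relays

Let $0<\eta\le1/2$ and $S=\lceil\eta^{-4}\rceil$. Let $\mu_1,\dots,\mu_S$ be positive numbers with
$$\mu_1\le\eta^2,\qquad\mu_{k+1}\le\mu_k^{24n}. \tag{14}$$
A *relay* consists of $2m|\Omega|$ copies of each of the systems
$$\dot\xi=A_{\mu_k}\xi+Bv,\qquad k=1,\dots,S. \tag{15}$$
Its initial energy $\mathcal E$ is the sum of $\xi(0)^\top P(\mu_k)\xi(0)$ over all these copies.

**Lemma 7.** *There is a constant real matrix of norm at most $C\eta$ that maps a message $b(t)\in\mathbb R^m$ to the inputs $v$ of the relay. There is also a constant real matrix that maps the states of the relay to a received message $\tilde b(t)\in\mathbb R^m$. For every $T>0$ and every real signal $y\in L^2$, they satisfy*
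$$\|\tilde b-y\|_T\le C\big(\|b-y\|_T+\eta\|y\|+\eta\sqrt{\mathcal E}+\mu_S^{-1}[y]\big). \tag{16}$$

**Proof.** We treat the $m$ components separately, so let $b$ be scalar. Pair the copies into complex systems $\xi_{k\omega}$, indexed by $k$ and $\omega\in\Omega$. Let $x_\omega$ be a unit eigenvector of $A$ for $\mathrm i\omega$, and set
$$v_{k\omega}=\frac{\eta}{\sqrt{S\mu_k}}F(\mu_k)x_\omega\,b,\qquad\tilde b=\frac1{\eta\sqrt S}\operatorname{Re}\sum_{k,\omega}\sqrt{\mu_k}\,x_\omega^*E_\omega\xi_{k\omega}.$$
By (2), $|F(\mu)x_\omega|^2=\mu\,x_\omega^*Qx_\omega$. This gives the bound on the first matrix. Since $y$ is real, it suffices to prove (16) without taking the real part.

*Resolvent bounds.* For real $\nu$ and $\mu\le1$ we have
$$|(\mathrm i\nu I-A_\mu)^{-1}B|\le C\mu^{-1/2},\qquad|(\mathrm i\nu I-A_\mu)^{-1}|\le C\mu^{-1}. \tag{17}$$
The first bound follows from (3) and (4) with zero initial state. For the second, (3) and (4) with $v=0$ show that the solution of $A_\mu^\top Y+YA_\mu=-I$ has norm at most $C/\mu$. Then use $|\xi|^2=2\operatorname{Re}\xi^*Y(\mathrm i\nu I-A_\mu)\xi$.

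*Forced response.* The transfer function of the relay is
$$h(s)=\frac1S\sum_{k,\omega}x_\omega^*E_\omega(sI-A_{\mu_k})^{-1}BF(\mu_k)x_\omega.$$
By (17), $|h|\le C$ and $|h'|\le C/\mu_S$ on the imaginary axis. The summand $(k,\omega)$ equals one at $s=\mathrm i\omega$, because $(\mathrm i\omega I-A_\mu)x_\omega=BF(\mu)x_\omega$.

Consider the same summand at $s=\mathrm i\omega'$, where $\omega'\in\Omega\setminus\{\omega\}$. Put
$$v=F(\mu_k)x_\omega,\qquad\xi=(\mathrm i\omega'I-A_{\mu_k})^{-1}Bv,\qquad u=v-F(\mu_k)\xi.$$
Then $(\mathrm i\omega'I-A)\xi=Bu$, and (2) gives $|u|^2+\mu_k\xi^*Q\xi=|v|^2$. Since $\mathrm i\omega'I-A$ is invertible on the range of $E_\omega$, we get $|E_\omega\xi|\le C|v|\le C\eta$.

It follows that $|h(\mathrm i\nu)-1|\le C\eta+C\mu_S^{-1}\rho(\nu)$ for all real $\nu$. Write the forced response minus $y$ as $h(b-y)+(h-1)y$. By causality, this accounts for all terms in (16) except the one containing $\mathcal E$.

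*Free response.* Fix $\omega$, and put
$$z_k(t)=\sqrt{\mu_k}\,x_\omega^*E_\omega e^{A_{\mu_k}t}\xi_{k\omega}(0),\qquad\mathcal E_k=\xi_{k\omega}(0)^*P(\mu_k)\xi_{k\omega}(0).$$
From (4), (17) and Lemma 4,
$$\|z_k\|\le C\sqrt{\mathcal E_k},\qquad\sup_\nu|\hat z_k(\nu)|\le C\mu_k^{-1}\sqrt{\mathcal E_k},\qquad[z_k]\le C\mu_k^{1/(4n)}\sqrt{\mathcal E_k}.$$
The last two bounds show that, outside the set
$$\{\nu:\mu_k^3<\rho(\nu)\le\mu_k^{1/(8n)}\},$$
the function $\hat z_k$ has norm at most $C\mu_k^{1/(8n)}\sqrt{\mathcal E_k}$. By (14) these sets are disjoint, and $\sum_k\mu_k^{1/(4n)}\le C$. Hence $\|\sum_kz_k\|\le C\sqrt{\mathcal E}$, with $C$ independent of $S$. The free response of the relay is therefore at most $C\eta^{-1}S^{-1/2}\sqrt{\mathcal E}\le C\eta\sqrt{\mathcal E}$. ∎

### 4.3 Localized Modes and Clusters

For any unit vector $\psi\in\mathbb R^N$, the variable $\psi^\top e$ obeys the agent dynamics with input $\psi^\top u$. It can therefore serve as one of the systems (15). This costs little if $\psi$ is nearly an eigenvector of $\Gamma$ for $\mu_k$, and it needs few links if $\psi$ has small support.

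The next lemma supplies such vectors. It is the only place where separators are used. Write $\partial(\mathcal U)=\mathbf 1_{\mathcal U}^\top\Gamma\mathbf 1_{\mathcal U}$ for the weight of the edges leaving $\mathcal U$ plus the pinning weight in $\mathcal U$.

**Lemma 8.** *There is an integer $M=M(d,\alpha,\beta)$ with the following property. Let $0<\theta\le1/2$ and $N>\theta^{-M}$. Let $\mathcal U\ne\emptyset$ and $\mathcal Z$ be sets of nodes with $\partial(\mathcal U)\le\theta^M|\mathcal U|$ and $|\mathcal Z|\le\theta^M|\mathcal U|$.*

*Then there are $\mu\in[\theta^M,\theta]$ and a real matrix $\Psi$ with at least $\theta^M|\mathcal U|$ unit columns such that*
$$|(\mu\Gamma)^{-1/2}(\Gamma-\mu I)\Psi|\le\theta. \tag{18}$$
*The supports of the columns are pairwise disjoint, avoid $\mathcal Z$, and have at most $\theta^{-M}$ nodes each.*

**Proof.** We choose integers $M_1<M_2<M_3<M$, each large in terms of the previous ones and of $d,\alpha,\beta$.

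*Many slow vectors.* Partition $\mathcal U$ as in Definition 1 with $s=\lceil\theta^{-M_1}\rceil$. The pieces $\mathcal X$ satisfy
$$\sum_{\mathcal X}\partial(\mathcal X)\le\partial(\mathcal U)+2\beta s^{-\alpha}|\mathcal U|\le\theta|\mathcal U|/4.$$
The pieces with $\partial(\mathcal X)\le\theta|\mathcal X|/2$ thus cover at least half of $\mathcal U$, so there are at least $|\mathcal U|/(2s)$ of them. Every combination $x=\sum x_{\mathcal X}\mathbf 1_{\mathcal X}$ of their indicators satisfies
$$x^\top\Gamma x\le2\sum x_{\mathcal X}^2\partial(\mathcal X)\le\theta|x|^2.$$

*Localization.* Partition $\mathcal U$ again, now into pieces of at most $\theta^{-M_3}$ nodes. Call an edge *cut* if it joins two of the new pieces or leaves $\mathcal U$. The number of cut edges is at most
$$(\beta\theta^{\alpha M_3}+3d\theta^M)|\mathcal U|\le\theta^{M_2}|\mathcal U|/8.$$
Let $\Gamma'$ be the pinned Laplacian on $\mathcal U$ formed by the uncut edges and the pinning weights in $\mathcal U$. It is block diagonal over the pieces. Extended by zero, it satisfies $\Gamma'\le\Gamma$. By the previous step, $\Gamma'$ has at least $|\mathcal U|/(2s)$ eigenvalues on $\mathbb R^{\mathcal U}$ that are at most $\theta$.

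*Few very small eigenvalues.* Since $\mathcal G$ is connected and $N>\theta^{-M_3}$, every component of the uncut graph on $\mathcal U$ touches a cut edge. There are thus at most $|\mathcal U|/(8s)$ components. Split those with at least $8s$ nodes by Lemma 2. This gives in total at most $|\mathcal U|/(4s)$ connected sets, each of size at most $8(d+1)s$.

By (1), $x^\top\Gamma'x\ge cs^{-2}|x|^2$ whenever $x\in\mathbb R^{\mathcal U}$ vanishes at one chosen node of each set. Hence at least $|\mathcal U|/(4s)$ eigenvalues of $\Gamma'$ lie in $[cs^{-2},\theta]$.

*Selection.* This range is covered by $C\theta^{-2}$ intervals $[\mu,(1+\theta)\mu]$ with $\mu$ in the range. One of them contains at least $\theta^{M_2}|\mathcal U|$ eigenvalues. In its spectral subspace, require the vectors to vanish on $\mathcal Z$ and at all endpoints of cut edges.

The remaining subspace has dimension at least $\theta^{M_2}|\mathcal U|/2$, and it is a direct sum over the pieces. So at least $\theta^{M_2+M_3}|\mathcal U|/2$ pieces support a unit vector from it. Take one such vector per piece as a column of $\Psi$.

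If $\psi$ is in the range of $\Psi$, then $\Gamma\psi=\Gamma'\psi$. Hence $(\Gamma-\mu I)\psi=\Gamma'^{1/2}\psi'$ for some $\psi'$ with $|\psi'|\le\theta\sqrt\mu\,|\psi|$. Since $|\Gamma^{-1/2}\Gamma'^{1/2}|\le1$, this proves (18). ∎

We next show that the long-range input can be computed cluster by cluster. Let $q\ge2$, and partition $\mathcal V$ into connected *clusters* of at most $(d+1)q^8$ nodes. Choose
$$\mathcal U\in\operatorname*{arg\,max}_{\mathcal U'\subset\mathcal V}\big(|\mathcal U'|/q-\partial(\mathcal U')\big). \tag{19}$$
Comparison with the empty set gives $\partial(\mathcal U)\le|\mathcal U|/q$. Call a cluster *active* if it is contained in $\mathcal U$. Choose a representative in each cluster, outside $\mathcal U$ if the cluster is inactive.

Define two $N\times N$ matrices $\Pi$ and $\Sigma$. On an active cluster, $\Pi x$ equals the mean of $x$ and $\Sigma x$ equals the value of $x$ at the representative. Both vanish on inactive clusters. Thus $\Pi$ is an orthogonal projection and $\Pi\Sigma=\Sigma$. Finally, put $\kappa(q)=\lceil q^{9/a}\rceil$.

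**Lemma 9.** *Let $\kappa=\kappa(q)$ and $\kappa'=\kappa(2^q)$, and let $N'$ be the number of active clusters. There is a matrix $\mathbf S=\Pi\mathbf S$ such that, along every trajectory, each of*
$$\|\mathbf T_\kappa e-\Pi\mathbf T_\kappa e\|,\qquad\|\mathbf T_\kappa e-\Pi\mathbf T_\kappa\Sigma e\|,\qquad\|\mathbf Se-\Pi(\mathbf T_\kappa-\mathbf T_{\kappa'})e\|$$
*is at most $C\sqrt J/q$. Moreover, there are at most $CN'q^4$ pairs of a cluster and a follower $i$ such that the value of $\mathbf Se$ on the cluster depends on $e_i$.*

**Proof.** We begin with a Cheeger-type argument. Let $\mathcal X\subset\mathcal U^c$. Comparing $\mathcal U$ with $\mathcal U\cup\mathcal X$ in (19) shows that the pinning weight in $\mathcal X$, plus the weight of the edges from $\mathcal X$ to $\mathcal U^c\setminus\mathcal X$, is at least $|\mathcal X|/q$. Integrate this over the level sets of $x_i^2$ and apply Cauchy–Schwarz:
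$$\frac1q\sum_{i\notin\mathcal U}x_i^2\le\frac1{3d}\sum_{\text{edges }\{i,j\}\subset\mathcal U^c}|x_i^2-x_j^2|+\sum_{i\notin\mathcal U}g_ix_i^2\le|\Gamma^{1/2}x|\Big(\sum_{i\notin\mathcal U}x_i^2\Big)^{1/2}.$$
This bounds $x$ at the representatives of inactive clusters. Together with (1) it gives
$$|x-\Pi x|\le|x-\Sigma x|\le Cq^8|\Gamma^{1/2}x|. \tag{20}$$

The operators $\mathbf T_\kappa$ and $\mathbf T_{\kappa'}$ commute with $\Gamma$ and have norm at most $Cq^{-9}$. So (20) and (6) give the first two bounds. They also reduce the third to approximating $\Pi(\mathbf T_\kappa-\mathbf T_{\kappa'})\Sigma e$.

In what follows, $k$ runs over $\kappa\le k<\kappa'$. Since $L_k$ is a pinned Laplacian,
$$\Pi L_k\Pi=\sum_\varphi w_{k\varphi}\varphi\varphi^\top,\qquad w_{k\varphi}\ge0.$$
Here $\varphi$ runs over the vectors $\mathbf 1_{\mathcal X}/|\mathcal X|$ of active clusters and over differences of two such vectors. Define
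$$Z_\varphi=\varphi\varphi^\top\otimes\sum_kw_{k\varphi}\begin{pmatrix}I/k&F_k\\F_k^\top&kF_k^\top F_k\end{pmatrix}\ge0.$$
These matrices act on a common space of dimension $N'(m+n)$. Apply Theorem 3 with $\sigma=q^{-2}$, and set
$$\mathbf S=\sum_\varphi y_\varphi\,(\varphi\varphi^\top\Sigma)\otimes\sum_kw_{k\varphi}F_k.$$
There are at most $CN'q^4$ nonzero terms. Each involves at most two clusters and their representatives.

We have $0\le\sum(y_\varphi-1)Z_\varphi\le q^{-2}\sum Z_\varphi$. Cauchy–Schwarz for the off-diagonal block of this positive semidefinite form, together with $L_k\le I$, gives
$$\|\mathbf Se-\Pi(\mathbf T_\kappa-\mathbf T_{\kappa'})\Sigma e\|^2\le q^{-4}\Big(\sum_k\frac1k\Big)\sum_kk\,\|(L_k^{1/2}\otimes F_k)\Sigma e\|^2.$$
By Lemma 6, (20) and (6), the norm in the last sum is at most $C(k^{-1}+k^{-1-a}q^8)\sqrt J\le Ck^{-1}\sqrt J$. Also $\sum_k1/k\le Cq$. The right side is therefore at most $CJ/q^2$. ∎

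### 4.4 The Control Law

**Theorem 10.** *Let Assumption 1 hold, and fix $d,\alpha,\beta$ and $\epsilon>0$. There is a number $D=D(A,B,Q,R,d,\alpha,\beta,\epsilon)$ with the following property. For every $N$ and every network satisfying Assumption 2, some static diffusive law (5) with at most $DN$ links achieves tracking consensus and*
$$J\le(1+\epsilon)J^*(e_0)\qquad\text{for all }e_0.$$

**Proof.** *Step 1: parameters.* The numbers $C_0\ge1$ and $0<\eta\le1/2$ will be fixed in Steps 4 and 5. For $j\ge1$ and $1\le k\le S_j$ define
$$\eta_j=\eta(2C_0)^{-j},\qquad S_j=\lceil\eta_j^{-4}\rceil,\qquad\theta_{jk}=\eta_j^{2(24nM)^{k-1}},\qquad s_j=2mnS_j\,\theta_{jS_j}^{-M}.$$
Then $\sum_{j,k}\theta_{jk}^2\le\eta^2$. The sequence $s_j$ is increasing and grows at most triply exponentially in $j$. We can thus choose an integer $q_1$ such that the tower $q_{j+1}=2^{q_j}$ satisfies $q_j\ge s_{j+1}$ for all $j$. In particular,
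$$1/q_j\le\theta_{jk}^M\le\eta_j.$$
Put $\kappa_j=\kappa(q_j)$. None of these numbers depends on the network.

If $N<q_1^8$, use the optimal law, which has at most $q_1^8N$ links. Otherwise, let $\ell$ be the largest index with $q_\ell^8\le N$.

*Step 2: clusters and relays.* At level $\ell+1$, take $\mathcal V$ as the only cluster. For $j=\ell,\dots,1$, use Lemma 2 to split each cluster of level $j+1$ into connected clusters with sizes between $q_j^8$ and $(d+1)q_j^8$.

At each level, (19) and Lemma 9 with $q=q_j$ give $\mathcal U_j,\Pi_j,\Sigma_j$ and $\mathbf S_j$. For $j\le\ell$, the number of active clusters is $N_j\le|\mathcal U_j|q_j^{-8}$. Adding the optimality inequalities (19) of two consecutive levels shows that $|\mathcal U_{j+1}|\le|\mathcal U_j|$.

We give each active cluster of level $j\le\ell$ its own relay with parameter $\eta_j$. Go through the levels $j=\ell,\dots,1$ with $N_j>0$. For $k=1,\dots,S_j$, apply Lemma 8 to $\theta_{jk}$ and $\mathcal U_j$, with $\mathcal Z$ the union of the supports already used. This yields a number $\mu_{jk}$. Keep $2m|\Omega|N_j$ of the columns, call this matrix $\Psi_{jk}$, and assign $2m|\Omega|$ columns to each active cluster.

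A relay of level $j$ then occupies at most $s_j$ followers. Hence, throughout level $j$,
$$|\mathcal Z|\le\sum_{i=j}^{\ell}N_is_i\le|\mathcal U_j|\sum_{i\ge j}q_i^{-7}\le|\mathcal U_j|/q_j.$$
The quantities $\partial(\mathcal U_j)$ and $2m|\Omega|N_j$ are also at most $|\mathcal U_j|/q_j$, and $N>q_j$. So Lemma 8 applies and supplies enough columns. The numbers $\mu_{jk}$ satisfy (14) with $\eta_j$, and $\mu_{jk}\ge1/q_j$.

Let $\Psi$ collect all the chosen columns, which are orthonormal. For a column $\psi$ of $\Psi_{jk}$, write $\mu_\psi=\mu_{jk}$ and $\xi_\psi=\psi^\top e$.

*Step 3: the law.* Use the orthonormal basis $|\mathcal X|^{-1/2}\mathbf 1_{\mathcal X}$ of the range of $\Pi_j$ to identify a vector in the range of $\Pi_j\otimes I_m$ with one message per active cluster. For $j\le\ell$, let $\tilde b_j$ be the vector of received messages that Lemma 7 reads from the variables $\xi_\psi$ of level $j$. Define
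$$\tilde b_{\ell+1}=\Pi_{\ell+1}\mathbf T_{\kappa_{\ell+1}}\Sigma_{\ell+1}e,\qquad b_j=\mathbf S_je+\Pi_j\tilde b_{j+1}\quad(j\le\ell).$$
Let $v_\psi$ be the inputs that Lemma 7 assigns to the messages $b_j$. The control law is
$$\begin{aligned}u^0&=-(\mathbf F+\mathbf T_{\kappa_1})e+\tilde b_1,\\u&=(I-\Psi\Psi^\top)u^0+\sum_\psi\psi\otimes\big(-F(\mu_\psi)\xi_\psi+v_\psi\big).\end{aligned} \tag{21}$$
Every quantity here is a linear function of the current error $e$, so (21) is a static law of the form (5). Under it, each $\xi_\psi$ obeys (15) exactly.

*Step 4: transmission errors.* Fix $e_0$ and $T>0$. Apply (21) on $[0,T]$ and the optimal law afterwards. This gives a trajectory, and by (6) its cost is
$$J=J^*(e_0)+\|u+\mathbf Fe\|_T^2. \tag{22}$$
All estimates below refer to this trajectory.

We first bound the total initial energy of the relays. We have $|\sqrt\mu-\sqrt\lambda|/\sqrt\lambda\le|\lambda-\mu|/\sqrt{\lambda\mu}$. So (18) gives, for all $x\in\mathbb R^N$,
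$$|\sqrt{\mu_{jk}}\,\Psi_{jk}^\top x-\Psi_{jk}^\top\Gamma^{1/2}x|\le\theta_{jk}|\Gamma^{1/2}x|.$$
Hence $\sum_\psi\mu_\psi\psi\psi^\top\le4\Gamma$. Applying (3) to each trajectory $(\xi_\psi,\psi^\top u)$ shows that the total initial energy is at most $4J$.

Put $y_j=\Pi_j\mathbf T_{\kappa_j}e$ and $\Delta_j=\|\tilde b_j-\mathbf T_{\kappa_j}e\|_T$. For $j\le\ell$, Lemmas 6 and 9 give
$$\|y_j\|\le C\sqrt J,\qquad[y_j]\le Cq_j^{-9}\sqrt J,\qquad\|b_j-y_j\|_T\le\Delta_{j+1}+C\sqrt J/q_j. \tag{23}$$
Sum the squares of (16) over the relays of level $j$, and use the first two bounds of Lemma 9. We obtain
$$\Delta_j\le C\big(\Delta_{j+1}+\eta_j\sqrt J\big)\quad(j\le\ell),\qquad\Delta_{\ell+1}\le C\eta_{\ell+1}\sqrt J.$$
This constant $C$ depends only on the data, and not on $j$, $\eta$ or $C_0$. We fix $C_0=\max\{1,C\}$. Since $2C_0\eta_{j+1}=\eta_j$, downward induction gives
$$\Delta_j\le2C_0\eta_j\sqrt J.$$
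By (23), it follows that $\|b_j\|_T\le C\sqrt J$.

*Step 5: cost and tracking.* By (21),
$$u+\mathbf Fe=(I-\Psi\Psi^\top)(\tilde b_1-\mathbf T_{\kappa_1}e)+\sum_\psi\psi\otimes v_\psi+\sum_{j,k}\Psi_{jk}\Psi_{jk}^\top\big(\mathbf F-I\otimes F(\mu_{jk})\big)e.$$
On $[0,T]$, the first term has norm at most $\Delta_1\le\eta\sqrt J$. The second has norm at most $\sum_jC\eta_j\|b_j\|_T\le C\eta\sqrt J$.

For the third term, apply (8) mode by mode. It shows that
$$(\mathbf F-I\otimes F(\mu))e=(\mu\Gamma)^{-1/2}(\Gamma-\mu I)z\quad\text{for some }z\text{ with }\|z\|\le C\sqrt J.$$
By (18), the summand $(j,k)$ has norm at most $C\theta_{jk}\sqrt J$. The summands are orthogonal, so their sum has norm at most $C\eta\sqrt J$.

Thus $\|u+\mathbf Fe\|_T\le C_1\eta\sqrt J$, where $C_1$ depends only on the data. Choose $\eta$ with $C_1^2\eta^2\le\epsilon/(1+\epsilon)$. Then (22) gives
$$\|u+\mathbf Fe\|_T^2\le\epsilon J^*(e_0)\qquad\text{for every }T.$$
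So under (21) the signal $u+\mathbf Fe$ is square integrable. It drives the Hurwitz system with matrix $I\otimes A-(I\otimes B)\mathbf F$, hence $e\in L^2$ and $e(t)\to0$. Identity (6) now gives $J\le(1+\epsilon)J^*(e_0)$.

*Step 6: counting links.* By (11), each $u_i^0$ depends on at most $D_0=(d+1)^{\kappa_1}+s_1$ followers. Outside the relays, $u_i=u_i^0$. A follower in a relay of level $j$ needs in addition:

- the errors and the values of $u^0$ on its own relay, which involve at most $s_j(D_0+1)$ followers;
- the received message of the parent cluster, which involves at most $s_{j+1}$ followers;
- the value of $\mathbf S_je$ on the cluster served by its relay.

By Lemma 9, level $j$ therefore adds at most
$$N_js_j\big(s_j(D_0+1)+s_{j+1}\big)+CN_jq_j^4s_j\le CD_0Nq_j^{-3}$$
links. Summing over $j$ and adding at most $N$ links to the leader gives at most $CD_0N$ links in total. ∎

**Remark 11.** Theorem 10 determines the order of growth in $N$. It is not a practical design: the proof gives a $D$ that is triply exponential in $\epsilon^{-2}$. The gains are computed centrally, and the guarantee concerns initial states, not persistent disturbances or measurement noise.

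## 5. Example: A String of Integrators

Let $A=0$ and $B=Q=R=1$. Let $\mathcal G$ be the path $1,\dots,N$, with $g_1=1$ and all other $g_i=0$. We do not rescale $\Gamma$ in this section. With $\Lambda=\Gamma^{1/2}$, the optimal law is $u=-\Lambda e$, and $J^*(e_0)=e_0^\top\Lambda e_0$. The eigenvalues of $\Lambda$ range from order $1/N$ to order one.

The laws of Jiao et al. (2019) have the form $u=-k\Gamma e$. On the mode $\lambda$, their cost is the optimal cost times $\frac12\big(k\sqrt\lambda+1/(k\sqrt\lambda)\big)$. For every $k>0$, this factor is at least $c\sqrt N$ on some mode. The same holds for $u=-ke$, which links every follower to the leader alone.

Theorem 10 gives the factor $1+\epsilon$ with $O(N)$ links. The next result shows that approximating the optimal gain cannot achieve this, and that $D$ must grow as $\epsilon\to0$.

**Proposition 12.** *There are absolute constants $c_1,c_2,N_0>0$ such that the following holds for the string with $N\ge N_0$ and any law $u=-Ke$.*

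*(a) If $|(K-\Lambda)x|\le|\Lambda x|/200$ for all $x$, then the law has at least $c_1N\log N$ links.*

*(b) If the law is $\epsilon$-suboptimal with $\epsilon\le c_2/\log N$, then it satisfies the hypothesis of (a). In particular, for this agent and the class of paths, the constant in Theorem 10 is at least of order $1/\epsilon$.*

**Proof.** (a) Extend $x$ to $\mathbb Z$ so that it is odd about $0$ and even about $N+1/2$. Then $\Gamma$ acts as the negative second difference. Hence $\Lambda$ acts as convolution with the Fourier coefficients of $2|\sin(\nu/2)|$, which are $-4/(\pi(4r^2-1))$ for $r\in\mathbb Z$.

Let $l\le\sqrt N$ be a positive integer, let $j_0$ lie in the middle third of the path, and put $x_j=\max\{0,1-|j-j_0|/l\}$. Then $\sum_jx_j=l$ and $|\Lambda x|^2=2/l$.

Consider the $l$ followers $i$ with $j_0+2l<i\le j_0+3l$. Their distances to the nodes in the support of $x$ lie strictly between $l$ and $4l$. The reflected copies of $x$ contribute $O(l/N^2)$, so for large $N$
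$$|(\Lambda x)_i|\ge\frac1{16\pi l}-O(l/N^2)\ge\frac1{60l}.$$
If follower $i$ has no link to the support of $x$, then $(Kx)_i=0$. If this happened for half of these followers, we would have $|(K-\Lambda)x|^2\ge1/(7200l)$. This exceeds $|\Lambda x|^2/200^2$.

So at least half of them have a link of length between $l$ and $4l$. Moving $j_0$ in steps of $l$ gives at least $cN$ such links. Summing over $l=1,4,16,\dots\le\sqrt N$ proves (a).

(b) Put $E=K-\Lambda$ and $\vartheta=|E\Lambda^{-1}|$. By the identity in (6), $\int_0^\infty|Ee^{-Kt}x|^2dt\le\epsilon\,x^\top\Lambda x$. Taking the Laplace transform gives, for $s>0$,
$$|E(sI+K)^{-1}x|^2\le\frac{\epsilon}{2s}\,x^\top\Lambda x.$$

Let $y$ lie in the spectral subspace of $\Lambda$ for $[s,2s)$, and put $y'=(sI+K)^{-1}(sI+\Lambda)y$. The last inequality gives $|Ey'|\le\frac32\sqrt\epsilon\,|\Lambda y|$. Since $y=y'+(sI+\Lambda)^{-1}Ey'$, we get
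$$|Ey|\le\tfrac32(1+\vartheta)\sqrt\epsilon\,|\Lambda y|.$$
The spectrum of $\Lambda$ is covered by $O(\log N)$ such intervals. By Cauchy–Schwarz, $\vartheta\le C(1+\vartheta)\sqrt{\epsilon\log N}$. For small $c_2$ this forces $\vartheta\le1/200$. The last assertion follows by taking $N=\lfloor\exp(c_2/\epsilon)\rfloor$. ∎

## 6. Conclusion

On connected bounded-degree networks with small separators and bounded pinning weights, static diffusive feedback with freely placed links comes within any fixed factor $1+\epsilon$ of the centralized LQ tracking cost with a bounded average number of links per follower. This holds for every stabilizable and detectable agent and for all initial states at once. Already for a string of integrators, such a law cannot be close to the optimal gain when $N$ is large. Ours uses the motion of some followers to carry information.

Two questions remain open. One is the true dependence of $D$ on $\epsilon$, where our upper and lower bounds are far apart. The other is whether the separator assumption can be removed.
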